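# On the Number of Procedures Needed for Density Estimation from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many density estimation procedures are needed if every process in a given family of stationary ergodic processes is to be estimated consistently by at least one of them. For orbits of generalized interval exchange maps with a given irreducible permutation, it is shown that the answer is the genus $g$ of the permutation, and that $1/g$ is the largest probability of $L_1$ convergence that a single procedure can guarantee. In particular, one procedure suffices for all such maps with three branches, but not for those with four. For the family of all ergodic processes having a marginal density, countably many procedures do not suffice, and every procedure fails with probability one on some process.

*AMS 2020 subject classifications:* 62G07, 60G10, 37E05.

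*Key words and phrases:* Density estimation, ergodic processes, interval exchange, genus, Rauzy induction.

## 1 Introduction

Let $\mathbf X=X_1,X_2,\ldots$ be a stationary ergodic sequence of real random variables whose common distribution has a density $f$. The word *process* will always refer to such a sequence. A *procedure* $\Phi$ consists of a Borel map from $\mathbb R^n$ to $L_1(\mathbb R)$ for each $n\ge1$, and $\Phi_n$ denotes its value at $(X_1,\ldots,X_n)$. The procedure is *consistent* for $\mathbf X$ if $\int|\Phi_n-f|\to0$ in probability, and *strongly consistent* if the convergence is almost sure. When no procedure is consistent for a whole family of processes, the extent of the failure can be measured in two ways.

**Definition:** For a family $\mathcal P$ of processes, let $\kappa(\mathcal P)$ be the least cardinality of a set of procedures that contains a consistent procedure for each $\mathbf X\in\mathcal P$. Let
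$$v(\mathcal P)=\sup_\Phi\ \inf_{\mathbf X\in\mathcal P}\ P\Big\{\int|\Phi_n-f|\to0\Big\}.$$

Györfi (1981) gave a consistent estimate for ergodic processes that have suitable conditional densities given the past. Nobel, Morvai and Kulkarni (1998) gave one for densities whose variation obeys a known bound. Answering a question of Györfi (1981) and Györfi and Lugosi (1992), Adams and Nobel (1998) proved that no procedure is consistent for every process. They used a family $\mathcal P_1\cup\mathcal P_2$ of orbits of maps that exchange infinitely many intervals, and they observed that each of $\mathcal P_1$ and $\mathcal P_2$ does admit a consistent procedure. Their family therefore has $\kappa=2$, and a statistician who tosses a coin succeeds on it with probability one half. This suggests the following question.

> How many procedures are needed for a given class of maps, and what feature of the dynamics determines that number?

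We give the exact answer for maps that rearrange finitely many intervals and are increasing on each.

**Definition:** A *permutation* $\pi$ is a pair of orderings of an alphabet of $d\ge2$ letters, called the top and bottom rows. It is *irreducible* if no proper nonempty set of letters forms an initial segment of both rows. Its *genus* is half the rank of the antisymmetric matrix
$$\Omega_{ab}=I\{b\text{ precedes }a\text{ in the bottom row}\}-I\{b\text{ precedes }a\text{ in the top row}\}.$$

For irreducible $\pi$ this is the genus of the surface obtained by suspending an interval exchange with permutation $\pi$; see Viana (2006).

**Definition:** A process belongs to $\mathcal P(\pi)$ if $X_{i+1}=T(X_i)$ almost surely for a map $T$ of the following kind. The domain of $T$ is a union of Borel sets $I_a\subseteq\mathbb R$, possibly empty, lying from left to right in the order of the top row. The map is strictly increasing on each $I_a$, and the images $T(I_a)$ lie from left to right in the order of the bottom row.

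**Remark:** The map $T$ is unknown, and no smoothness is required of $T$ or $f$. The family contains the orbits of all generalized interval exchange maps with permutation $\pi$, in the sense of Marmi, Moussa and Yoccoz (2012), under any ergodic absolutely continuous invariant probability. Orientation preserving circle homeomorphisms arise when $d=2$.

Our principal conclusion is that for every irreducible $\pi$ of genus $g$,
$$\kappa(\mathcal P(\pi))=g\qquad\text{and}\qquad v(\mathcal P(\pi))=1/g .$$
The negative half holds already for maps that are real analytically conjugate to ordinary interval exchanges. Thus the Adams–Nobel phenomenon occurs for maps with four analytic branches, and it is the first of an infinite sequence of obstructions.

Katok (1973) and Veech (1978) showed that the genus bounds the number of ergodic measures of a minimal interval exchange. Their bound concerns one map, whereas $\mathcal P(\pi)$ involves an infinite dimensional family of maps. Moreover, the maps in our lower bound are uniquely ergodic on the set that the process visits. We do borrow the idea behind their bound, which is that invariant measures are orthogonal with respect to $\Omega$. Proposition 1 gives the precise connection.

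Quantities analogous to $\kappa$ and $v$ were studied by Smith (1982) and Pitt (1989) for the identification of recursive functions. In the ergodic setting, Takahashi (2011) showed that no countable collection of stopping rules can estimate the cylinder probabilities of every binary process to prescribed accuracy, even with positive probability. Those probabilities can be estimated consistently, so his result concerns a different criterion.

The next section constructs $g$ procedures that suffice for $\mathcal P(\pi)$. Section 3 contains the matching negative result, followed by a stronger one for unrestricted processes. Section 4 collects the consequences. Throughout, $|\cdot|$ denotes the $\ell_1$ norm of a vector or the Lebesgue measure of a set, and $F$ is the distribution function of $X_1$.

## 2 A Positive Result

**Theorem 1** *There are procedures $\Phi^0,\Phi^1,\ldots$ such that, for every permutation $\pi$ of genus $g$ and every $\mathbf X\in\mathcal P(\pi)$, one of $\Phi^0,\ldots,\Phi^{g-1}$ is strongly consistent for $\mathbf X$.*

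The procedures do not depend on $\pi$. They rest on the fact that the probability of the interval between any two observations is an observable linear function of one unknown finite dimensional vector.

Let $x_1,\ldots,x_n$ be distinct, with $n\ge3$. Call two neighboring points $x_s<x_t$ of $\{x_1,\ldots,x_{n-1}\}$ *linked* if $x_{s+1}<x_{t+1}$ and these are neighbors in $\{x_2,\ldots,x_n\}$. The links divide $\{x_1,\ldots,x_{n-1}\}$ into runs. Number the runs from left to right and regard them as the letters of a top row. The successors of each run form a block of consecutive points, and the order of these blocks gives a bottom row. Let $\Omega$ be the matrix of this permutation, and set $\omega(x,y)=x^{\mathsf T}\Omega y$.

Let $a_t$ be the run containing $x_t$, and let $N_t$ be the vector that counts the occurrences of each letter among $a_1,\ldots,a_{t-1}$. For $2\le k\le n$, a *$k$-gap* is an interval $G=(x_s,x_t)$ between neighboring points of $\{x_1,\ldots,x_k\}$. Put $c_G=N_t-N_s$, and define seminorms
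$$\|y\|_k=\sum_{k\text{-gaps }G}|\omega(c_G,y)|,\qquad \psi_k(x)=\max\{\omega(x,y):\|y\|_k+|y|\le1\}.$$
The vectors $c_G$ add when adjacent gaps are joined, so $\|\cdot\|_k$ increases and $\psi_k$ decreases with $k$. As $|\omega(x,y)|\le|x||y|$,
$$\|y\|_k\le k^2|y|\qquad\text{and}\qquad\psi_k(x)\le|x|. \tag{1}$$

**Lemma 1** *Let $\mathbf X\in\mathcal P(\pi)$, where $\pi$ has genus $g$. The following hold with probability one.*

*(a) The observations are distinct. For large $n$, the alphabet, the form $\omega$ and the letters $a_t$ do not depend on $n$. The vectors $N_n/(n-1)$ converge to a vector $\lambda$, and*
$$F(X_t)-F(X_s)=\omega(N_t-N_s,\lambda)\quad\text{for all }s,t. \tag{2}$$

*(b) Let $\|y\|_*=\sup_k\|y\|_k$, $E=\{y:\|y\|_*<\infty\}$ and $A=E^\perp$, where orthogonality refers to $\omega$. Then $A^\perp=E$ and $\lambda\in E\cap A$. Moreover $\psi=\lim_k\psi_k$ vanishes on $A$, and there is a finite $C$, depending on the sample path, such that $\operatorname{dist}(x,A)\le C\psi(x)$ for all $x$.*

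*(c) The restriction of $\omega$ to $A$ has rank $2r$, where $r=r(\mathbf X)\in\{0,\ldots,g-1\}$ is not random.*

**Proof:** (a) A repetition would make the sample path eventually periodic. This has probability zero, since the empirical distribution functions converge uniformly to the continuous function $F$.

Discard the letters $a$ with $P\{X_1\in I_a\}=0$. Then merge two letters whenever one immediately follows the other in both rows. These operations preserve the required form of $T$ and replace the matrix of $\pi$ by a principal submatrix, whose rank is at most $2g$. Call the resulting permutation *reduced*.

Suppose that $X_1,\ldots,X_{n-1}$ meet every remaining $I_a$. Neighbors in the same $I_a$ are linked. Neighbors in different sets are not, as otherwise their letters could be merged. Hence the permutation computed from the sample is the reduced one, and $X_t\in I_{a_t}$. By the ergodic theorem $N_n/(n-1)\to\lambda$, where $\lambda_a=P\{X_1\in I_a\}$.

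For $x\in I_a$, each of $F(x)$ and $F(Tx)=P\{TX_1\le Tx\}$ equals $P\{X_1\in I_a,\ X_1\le x\}$ plus the sum of $\lambda_b$ over the letters $b$ preceding $a$. The top row is used for the first and the bottom row for the second. Therefore $F(Tx)-F(x)=(\Omega\lambda)_a$, which gives (2).

(b) The subspace $E$ contains $\ker\Omega$, so $A^\perp=E+\ker\Omega=E$. By (2), $\|\lambda\|_*\le1$. As $N_1=0$, the vector $N_n$ is, up to sign, the sum of $c_G$ over the $n$-gaps between $X_1$ and $X_n$. Thus $|\omega(N_n,y)|\le\|y\|_*$ for $y\in E$. Dividing by $n-1$ and passing to the limit shows that $\lambda\in A$.

The compact sets $\{y:\|y\|_k+|y|\le1\}$ decrease to $K=\{y:\|y\|_*+|y|\le1\}$, so $\psi(x)=\max_{y\in K}\omega(x,y)$. The set $K$ is symmetric and spans $E$. Hence $\psi$ is a seminorm with null space $A$, and $C$ exists by the equivalence of norms on the quotient by $A$.

(c) By (2), $\lambda\notin\ker\Omega$. As $\lambda$ is orthogonal to $A+\ker\Omega$, this sum is not the whole space. The rank of $\omega$ on $A$ is therefore less than the rank of $\Omega$, and $r\le g-1$.

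The space $E$ consists of those $y$ for which $X_t\mapsto\omega(N_t,y)$ has bounded variation on the ordered set $\{X_1,X_2,\ldots\}$. It is unchanged when $X_1$ is dropped, so $r$ is shift invariant. It is also measurable. Indeed, for $j\ge1$, one has $r\ge j$ exactly when, for some integer $m$, the infimum of $\max_i\psi(u_i)$ is zero over rational $u_1,\ldots,u_{2j}$ with $|u_i|\le1$ and $|\det(\omega(u_i,u_l))|>1/m$. By ergodicity $r$ is constant. $\Box$

**Proof of Theorem 1:** Fix $r\ge0$. For a list of vectors $u=(u_1,\ldots,u_{2r})$ whose matrix $\Gamma(u)=(\omega(u_i,u_j))$ is invertible, and for any vector $b$, define
$$z(b,u)=b-\sum_{i,j}u_i\,(\Gamma(u)^{-1})_{ij}\,\omega(u_j,b).$$
The function $z$ is continuous, and $z(b,u)$ is orthogonal to each $u_i$. When $r=0$ the list is empty and $z=b$.

Given a sample of size $n$, call a triple $(b,u,\rho)$ with rational entries and $\rho>0$ a *$k$-certificate* if

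1. $|b-N_n/(n-1)|<1/k$;
2. $\psi_n(b)<\rho/k$ and $\psi_n(u_i)<\rho/k$ for every $i$;
3. whenever each vector of $(b',u')$ is within $\rho$ of the corresponding vector of $(b,u)$, the matrix $\Gamma(u')$ is invertible and $|z(b',u')-b|<k^{-3}$.

Let $k_n$ be the largest $k\in\{2,\ldots,n\}$ for which a $k$-certificate exists. Let $b_n$ be the vector $b$ of the first such certificate in a fixed enumeration, and set
$$\Phi^r_n(x)=\sum_{k_n\text{-gaps }G}\frac{\omega(c_G,b_n)}{|G|}\,I\{x\in G\}.$$
If $n<3$, if there are ties, or if there is no certificate, set $\Phi_n^r=0$. Both $k_n$ and $b_n$ depend only on the relative order of the observations, so $\Phi^r$ is Borel.

Now let $r=r(\mathbf X)$, and fix a sample path for which Lemma 1 holds. We first show that $k_n\to\infty$. Choose $u^*\in A^{2r}$ with $\Gamma(u^*)$ invertible. Since $\lambda\in E$, we have $z(\lambda,u^*)=\lambda$. Given $k\ge2$, take a positive rational $\rho<k^{-3}/2$ such that $\Gamma$ is invertible and $|z-\lambda|<k^{-3}/2$ within distance $2\rho$ of $(\lambda,u^*)$. Take rational $(b,u)$ at distance less than $\rho/k$ from $(\lambda,u^*)$. Condition 3 then holds. Conditions 1 and 2 hold for large $n$ by (1) and Lemma 1, because $\lambda$ and the $u_i^*$ lie in $A$. Thus $k_n\to\infty$, and consequently $b_n\to\lambda$.

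Suppose that $k_n>C$. By condition 2 and Lemma 1(b), there is a point $(b',u')\in A^{2r+1}$ within $\rho$ of the vectors of the chosen certificate. The vector $z_n=z(b',u')$ belongs to $A$ and is orthogonal to the span $U$ of $u'$. The form is nondegenerate on $U$, so $A=U\oplus(A\cap U^\perp)$. As $\dim U=2r$ is the whole rank of $\omega$ on $A$, the form vanishes on the second summand. Therefore
$$z_n\in A^\perp=E,\qquad |z_n-b_n|<k_n^{-3}.$$
The seminorm $\|\cdot\|_*$ is continuous on the finite dimensional space $E$, and $z_n\to\lambda$. By (1),
$$\|b_n-\lambda\|_{k_n}\le k_n^{-1}+\|z_n-\lambda\|_*\to0. \tag{3}$$

Let $f_k$ equal the average of $f$ on each $k$-gap, and zero elsewhere. By (2), the left side of (3) is $\int|\Phi_n^r-f_{k_n}|$. It remains to see that $f_k\to f$ in $L_1$. Almost surely the observations are dense in the support of their distribution. All but countably many points of the support are limits of it from both sides and are not observations. The gaps containing such a point shrink to it, so $f_k\to f$ almost everywhere on the support, by the Lebesgue differentiation theorem. Since $\int f_k\le1$, dominated convergence gives $\int|f-f_k|\le2\int(f-f_k)^+\to0$. $\Box$

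## 3 Counterexamples

To treat both modes of convergence at once, define the *success rate*
$$s(\Phi,\mathbf X)=\inf_{\delta>0}\ \liminf_{n\to\infty}P\Big\{\int|\Phi_n-f|<\delta\Big\}.$$
It equals one when $\Phi$ is consistent for $\mathbf X$. By Fatou's lemma it is at least $P\{\int|\Phi_n-f|\to0\}$.

The negative results use only the statistic
$$\Theta_n=2\int\min(|\Phi_n|,1/2).$$
If $f\ge1/2$ on a set $M$ and vanishes elsewhere, then
$$\big|\Theta_n-|M|\big|\le2\int|\Phi_n-f|. \tag{4}$$

Suppose that $\Phi$ has success rate at least $p$ on $\mathcal P(\pi)$. A category argument, similar to the locking argument of Blum and Blum (1975), shows that it commits probability nearly $p$ to one approximate value of $|M|$, uniformly over an open set of maps. Inside that set we find maps having a small periodic part, whose removal lowers the genus by one. The procedure retains nearly all of its old commitment, which is now wrong, and must make a new one. This can be repeated until the genus is exhausted.

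### 3.1 Inducing and Lowering the Genus

Given a permutation $\sigma$ and a nonzero vector $\theta\ge0$, divide $[0,|\theta|)$ into left closed, right open intervals of lengths $\theta_a$ in the order of the top row. The *interval exchange* $S_{\sigma,\theta}$ translates them into the order of the bottom row.

Let $\sigma$ be irreducible. In a *Rauzy move* one selects the last letter $a$ of one row, removes the last letter $b$ from the other row, and reinserts $b$ there immediately after $a$. Repeating the move rotates cyclically the part of that row which follows $a$. The matrix $B$ of the move adds coordinate $b$ of a vector to coordinate $a$. If $\sigma'$ is the new permutation, one checks directly that for every nonzero $\zeta\ge0$:

(R) The first return map of $S_{\sigma,B\zeta}$ to $[0,|\zeta|)$ is $S_{\sigma',\zeta}$. Before it returns, a point of the $j$th new interval makes $B_{ij}$ visits to the $i$th old interval, counting time zero.

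We also allow the *deletion* of a letter, whose matrix inserts a zero coordinate. Property (R) holds for deletions, and for a sequence of operations it holds with the product of their matrices.

A permutation is *standard* if the first letter of each row is last in the other. Its *middle* is obtained by removing these two letters. Let $Z_\sigma$ be the set of positive vectors $\theta$ with rationally independent coordinates for which $S_{\sigma,\theta}$ is uniquely ergodic. The following facts are due to Rauzy (1979), Keane and Rauzy (1980), and Veech (1978); see also Viana (2006).

**Theorem A** *Let $\sigma$ be irreducible.*

*(i) Rauzy moves preserve irreducibility and genus, and some finite sequence of moves leads from $\sigma$ to a standard permutation.*

*(ii) The set $Z_\sigma$ is residual in the positive orthant.*

*(iii) For each $\theta\in Z_\sigma$ there is an infinite sequence of moves starting from $\sigma$, with matrices $B_1,B_2,\ldots$, such that the images of the nonnegative orthant under $B_1\cdots B_k$ decrease to the ray through $\theta$.*

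The next lemma is a variant of Lemma 20 of Kontsevich and Zorich (2003), which Avila and Viana (2007) also used in an induction on the genus. We include a proof.

**Lemma 2** *From an irreducible permutation of genus $\gamma\ge2$ one can reach, by Rauzy moves and deletions, a standard permutation whose middle is irreducible of genus $\gamma-1$.*

**Proof:** Pass to a standard permutation, with outer letters $\alpha$ and $\beta$, and let $e_a$ denote the coordinate vectors. The associated form is nondegenerate on the span of $e_\alpha,e_\beta$. The vectors $e_a-e_\alpha-e_\beta$, with $a$ in the middle, are orthogonal to this span, and their pairings are the entries of the matrix of the middle. So the middle of a standard permutation of genus $\gamma$ has genus $\gamma-1$.

An antisymmetric matrix has a nonsingular principal submatrix of the same rank. After deleting letters we may thus assume that the middle has $2\gamma-2$ letters and a nonsingular matrix. By Theorem A(i) and the preceding paragraph, the same is true of every standard permutation reached by further moves.

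The common initial segments of its rows divide the middle into blocks, and nonsingularity excludes blocks of one letter. Suppose that there are at least two blocks. Let $b$ be the first letter in the top row of the middle, and $c$ the last letter in its bottom row. The permutation is then the first one displayed below. Here $u,u',w,w'$ are words, $w'$ is a nonempty part of the first block, and $w$ is a nonempty part of the last. Four cyclic rotations, made alternately in the bottom and top rows, give
$$\begin{pmatrix}\alpha\,b\,u\,c\,w\,\beta\\ \beta\,w'\,b\,u'\,c\,\alpha\end{pmatrix}\to
\begin{pmatrix}\alpha\,b\,u\,c\,w\,\beta\\ \beta\,u'\,c\,\alpha\,w'\,b\end{pmatrix}\to
\begin{pmatrix}\alpha\,b\,w\,\beta\,u\,c\\ \beta\,u'\,c\,\alpha\,w'\,b\end{pmatrix}\to
\begin{pmatrix}\alpha\,b\,w\,\beta\,u\,c\\ \beta\,u'\,c\,w'\,b\,\alpha\end{pmatrix}\to
\begin{pmatrix}\alpha\,u\,c\,b\,w\,\beta\\ \beta\,u'\,c\,w'\,b\,\alpha\end{pmatrix}.$$

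Consider a proper common initial segment of the new middle. It omits $b$, which is last in the bottom row, and so it omits $w$. The letters of $w$ occur in $u'$, so it also omits $w'$. The word $u$ begins with the letters of the old first block other than $b$, and these include the letters of $w'$. Hence the segment lies in the old first block and omits $b$. The last block has therefore grown, and finitely many repetitions leave a single block. $\Box$

Fix an irreducible permutation $\pi$. We describe the families of exchanges with permutation $\pi$ that occur in the induction.

**Definition:** A *chart of genus $\gamma$* consists of an irreducible permutation $\sigma$ of genus $\gamma$, a nonempty open set $V$ of positive length vectors for $\sigma$, positive integers $h_a$, and continuous functions $\lambda(\theta)$ and $x_0(\theta)$ on $V$, subject to two requirements.

- The vector $\lambda(\theta)$ is a positive length vector for $\pi$, with $|\lambda(\theta)|<1$.
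- The interval $J(\theta)=x_0(\theta)+[0,|\theta|)$ lies in the domain of $S_\theta=S_{\pi,\lambda(\theta)}$. The first return map to it is the translate of $S_{\sigma,\theta}$, with return time $h_a$ on the $a$th interval.

Let $M(\theta)$ be the union of the iterates of $J(\theta)$. It is an invariant finite union of intervals, of measure $m(\theta)=\sum_a h_a\theta_a$. If $\theta\in Z_\sigma$, then $S_\theta$ is uniquely ergodic on $M(\theta)$ and has no periodic point there. Replacing $V$ by a nonempty open subset gives another chart.

**Lemma 3** *Let a chart of genus $\gamma\ge2$ and a number $0<\epsilon<1/2$ be given. There is a chart of genus $\gamma-1$, written with primes, such that to each $\theta'\in V'$ corresponds a $\theta\in V$ with*
$$\lambda'(\theta')=\lambda(\theta),\qquad M'(\theta')\subseteq M(\theta),\qquad 1-2\epsilon<\frac{m'(\theta')}{m(\theta)}<1-\epsilon .$$

**Proof:** Take $\theta^0\in V\cap Z_\sigma$. Intersect the cones of Theorem A(iii) with the hyperplane $\sum_a h_a\theta_a=m(\theta^0)$. The resulting compact sets decrease to $\{\theta^0\}$, so one of them lies in $V$. Follow the corresponding moves by the operations of Lemma 2. We arrive at a standard permutation $\tau$, with outer letters $\alpha,\beta$ and an irreducible middle $\sigma'$ of genus $\gamma-1$.

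Let $B$ be the product of all the matrices, and put $h'=B^{\mathsf T}h$, a vector of positive integers. The additional matrices are nonnegative, so $B\zeta\in V$ whenever $\zeta\ge0$ and $\sum_a h'_a\zeta_a=m(\theta^0)$.

Let $\zeta$ assign the same length $t>0$ to $\alpha$ and $\beta$, and positive lengths $\theta'$ to the middle. Then $S_{\tau,\zeta}$ swaps the two outer intervals, and acts between them as a translate of $S_{\sigma',\theta'}$. Suppose that $\theta=B\zeta\in V$. By (R), the first return map of $S_\theta$ to $x_0(\theta)+t+[0,|\theta'|)$ is the translate of $S_{\sigma',\theta'}$, with return times $h'_a$. Furthermore,
$$m(\theta)=m'(\theta')+t(h'_\alpha+h'_\beta).$$
Choose $t$ and $\theta'$ so that the right side is $m(\theta^0)$ and its last term is $\frac32\epsilon\, m(\theta^0)$. Keep $t$ fixed, and let $V'$ be a sufficiently small neighborhood of this $\theta'$. $\Box$

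### 3.2 Principal Result

A Borel procedure can react to exact arithmetic relations among its inputs. We remove this possibility with a random change of variable. Given $0<\eta<1$, let $\xi_0,\xi_1,\ldots$ be independent and uniform on $[0,1]$, and put
$$Q(x)=x+\frac\eta3\sum_{j\ge0}\xi_j\frac{x^j}{j!}.$$
The function $Q$ is real analytic, with $1\le Q'\le1+\eta$ on $[0,1]$.

The law of $(Q(x_1),\ldots,Q(x_n))$ is continuous in total variation at each point of $[0,1]^n$ with distinct coordinates. To see this, condition on $\xi_n,\xi_{n+1},\ldots$. The vector is then an affine image of $(\xi_0,\ldots,\xi_{n-1})$. The affine map depends continuously on the $x_i$, and is invertible by the Vandermonde formula. So the conditional laws are continuous in total variation, and bounded convergence removes the conditioning.

For a chart and $\theta\in V\cap Z_\sigma$, let $U$ be uniform on $M(\theta)$ and independent of $Q$, and set
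$$X_i=Q(S_\theta^{\,i-1}U). \tag{5}$$
For each fixed $Q$ this is a process in $\mathcal P(\pi)$. Its density is at least $1/2$ on $Q(M(\theta))$ and vanishes elsewhere, and
$$m(\theta)\le|Q(M(\theta))|\le m(\theta)+\eta. \tag{6}$$
Write $P_\theta$ for probability with both $U$ and $Q$ random. Given a procedure, an integer $n$ and a number $w$, let $H(\lambda,x)$ be the probability that $\Theta_n\ge w$ when the observations are $Q(S_{\pi,\lambda}^{\,i-1}x)$, $1\le i\le n$.

**Lemma 4** *Let $\theta_k\in V\cap Z_\sigma$ converge to $\theta\in V$. If $M'\subseteq M(\theta)$ is a Borel set containing no periodic point of $S_\theta$, then*
$$\limsup_{k\to\infty}\Big|\,m(\theta)\,P_{\theta_k}\{\Theta_n\ge w\}-\int_{M'}H(\lambda(\theta),x)\,dx\Big|\le|M(\theta)\setminus M'|.$$
*In particular, $P_\theta\{\Theta_n\ge w\}$ is continuous on $V\cap Z_\sigma$.*

**Proof:** For all but countably many $x\in M(\theta)$, the orbit of $x$ under $S_\theta$ avoids the endpoints of the exchanged intervals and of $J(\theta)$. For such $x$ we have $S_{\theta_k}^ix\to S_\theta^ix$ for each $i\ge0$. Some iterate lies in the interior of $J(\theta)$, so $x\in M(\theta_k)$ for large $k$. Since $m(\theta_k)\to m(\theta)$, it follows that $|M(\theta_k)\,\triangle\,M(\theta)|\to0$.

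If in addition $x\in M'$, its iterates are distinct, and so $H(\lambda(\theta_k),x)\to H(\lambda(\theta),x)$. The inequality now follows by bounded convergence from
$$m(\theta_k)P_{\theta_k}\{\Theta_n\ge w\}=\int_{M(\theta_k)}H(\lambda(\theta_k),x)\,dx .$$
For the last assertion take $M'=M(\theta)$. $\Box$

**Theorem 2** *Let $\pi$ be irreducible of genus $g$. For every procedure $\Phi$ and every $p>1/g$ there is a process $\mathbf X\in\mathcal P(\pi)$ with $s(\Phi,\mathbf X)<p$. It may be taken of the form (5), with $Q$ a fixed real analytic function having positive derivative.*

**Proof:** Assume that $s(\Phi,\mathbf X)\ge p$ for every such process. Choose $0<\epsilon<1/(8g)$ with $g(p-3\epsilon)>1$, and let $\eta=\epsilon/8$. For $j=0,\ldots,g-1$ we construct a chart of genus $g-j$ and a number $w$ such that
$$\tfrac34(1-2\epsilon)^j<m(\theta)<w-2\eta\qquad\text{for }\theta\in V, \tag{7}$$
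$$\liminf_{n}P_\theta\{\Theta_n\ge w\}\ge j(p-3\epsilon)\qquad\text{for }\theta\in V\cap Z_\sigma. \tag{8}$$
Note that (7) implies $m(\theta)>1/2$. For $j=0$ take $\sigma=\pi$, $\lambda(\theta)=\theta$, $x_0=0$, $h_a=1$ and $w=2$, and let $V$ consist of the positive vectors with $3/4<|\theta|<1$.

Suppose that stage $j$ has been reached. Shrink $V$ so that, for some number $w'$, we have $w'<m(\theta)<w'+\eta$ throughout $V$. By (7), the interval $W=(w',w'+2\eta)$ lies to the left of $w$. By (6) it contains $|Q(M(\theta))|$ for every $Q$.

Let $\theta\in V\cap Z_\sigma$. Our assumption and (4) give $\liminf_nP_\theta\{\Theta_n\in W\mid Q\}\ge p$. By Fatou's lemma the same bound holds without conditioning. Adding (8),
$$\liminf_nP_\theta\{\Theta_n\ge w'\}\ge q,\qquad\text{where } q=j(p-3\epsilon)+p. \tag{9}$$
If $j=g-1$ then $q>1$, which is the desired contradiction.

If $j<g-1$, consider the sets
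$$\{\theta\in V\cap Z_\sigma:\ P_\theta\{\Theta_n\ge w'\}\ge q-\epsilon\text{ for all }n\ge N\},\qquad N\ge1.$$
They are relatively closed by Lemma 4, and they cover $V\cap Z_\sigma$ by (9). By Theorem A(ii) and Baire's theorem, one of them has nonempty relative interior. After shrinking $V$ again, we may assume that it is all of $V\cap Z_\sigma$.

Apply Lemma 3 to this chart. Let $\theta'\in V'\cap Z_{\sigma'}$, let $\theta\in V$ correspond to it, and take $\theta_k\in V\cap Z_\sigma$ converging to $\theta$. For each $n\ge N$, Lemma 4 with $M'=M'(\theta')$ yields
$$q-\epsilon\le\frac{m'(\theta')}{m(\theta)}P_{\theta'}\{\Theta_n\ge w'\}+2\epsilon\le P_{\theta'}\{\Theta_n\ge w'\}+2\epsilon .$$
As $q-3\epsilon=(j+1)(p-3\epsilon)$, this is (8) for the new chart and the number $w'$. The lower bound in (7) follows from Lemma 3. For the upper bound,
$$m'(\theta')<m(\theta)-\epsilon/2<w'+\eta-4\eta<w'-2\eta .$$
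Thus stage $j+1$ has been reached. $\Box$

### 3.3 Unrestricted Processes

For general measure preserving maps, an invariant piece can be split off any number of times.

**Theorem 3** *For every procedure $\Phi$ there is a process $\mathbf X$, uniformly distributed on a subset of $[0,1)$, with $s(\Phi,\mathbf X)=0$. In particular, with probability one $\Phi_n$ does not converge to $f$ in $L_1$.*

**Proof:** Let $\mathcal T$ consist of the aperiodic, invertible, Lebesgue measure preserving transformations $T$ of measurable sets $M_T\subseteq[0,1)$, modulo null sets. Include the empty transformation. Let $D(T,R)$ be the measure of the set of points of $M_T\cup M_R$ at which $T$ and $R$ are not both defined and equal.

This metric is complete. Indeed, $D(T^{-1},R^{-1})=D(T,R)$, so along a sequence with summable successive distances, the maps and their inverses are eventually constant at almost every point. The limit is aperiodic because $D(T^i,R^i)\le iD(T,R)$.

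On the open set where $|M_T|>0$, let $P_T$ be the law of $X_i=T^{i-1}U$, with $U$ uniform on $M_T$. Its finite dimensional distributions are continuous in total variation as functions of $T$. The ergodic maps are dense in this open set by the uniform conjugacy lemma, which says that the conjugates of any aperiodic automorphism of a Lebesgue space are uniformly dense among the aperiodic ones (Kechris (2010), Section 2). They also form a $G_\delta$, being characterized by the conditions
$$\inf_n\int_{M_T}\Big|\frac1n\sum_{i=0}^{n-1}I\{T^ix\in J\}-\frac{|J\cap M_T|}{|M_T|}\Big|\,dx=0$$
for dyadic intervals $J$.

Suppose that $\Phi$ has positive success rate for every ergodic $T$. Then for some $p>0$ the set $Y$ of ergodic maps with success rate at least $p$ is nonmeager. By the Banach category theorem (Oxtoby (1980), Chapter 16), there is a ball such that $Y$ is nonmeager in each of its nonempty open subsets. Let its center be $T_0$ and its radius $\rho$. We may assume that $|M_T|>\rho$ throughout the ball.

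Choose an integer $K>2/p$, and $\epsilon>0$ with $\epsilon/\rho<p/4$ and $(3K+1)\epsilon<\rho$. For $j=0,\ldots,K$ we find a number $w$ and a nonempty open set $V$, within distance $(3j+1)\epsilon$ of $T_0$, on which
$$|M_T|<w\qquad\text{and}\qquad\liminf_nP_T\{\Theta_n\ge w\}\ge jp/2. \tag{10}$$
This is trivial for $j=0$, with $w=2$, and impossible for $j=K$.

Given (10) with $j<K$, shrink $V$ so that $w'<|M_T|<w'+\epsilon/2$ on it, for some $w'$. For $T\in Y\cap V$, (4) gives $\liminf_nP_T\{w'<\Theta_n<w\}\ge p$. As $Y\cap V$ is nonmeager, one of the relatively closed sets
$$\{T\in V:\ P_T\{\Theta_n\ge w'\}\ge jp/2+3p/4\text{ for all }n\ge N\}$$
contains an open ball $O$. We may take its center $T$ to be ergodic.

By Rokhlin's lemma, $T$ has a column of any prescribed height $L$ whose union $C$ has measure $\epsilon$. Let $T'$ be the first return map to $M_T\setminus C$, so that $D(T',T)\le2\epsilon$. For $R\in\mathcal T$ with $D(R,T')<\delta$, let $\tilde R$ equal $R$ on $M_R$, and the first return map of $T$ on $C\setminus M_R$.

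The return maps to $C$ and to $M_T\setminus C$ together differ from $T$ on a set of measure at most $2/L$. Also $|C\cap M_R|<\delta$. Hence $D(\tilde R,T)\le2/L+2\delta$. Take $L$ so large, and $\delta<\epsilon/2$ so small, that $\tilde R\in O$ for every such $R$. Then for $n\ge N$,
$$P_R\{\Theta_n\ge w'\}\ge P_{\tilde R}\{\Theta_n\ge w'\}-\epsilon/\rho\ge(j+1)p/2 .$$
Moreover $|M_R|<|M_T|-\epsilon+\delta<w'$ and $D(R,T)<3\epsilon$. So the ball of radius $\delta$ about $T'$ and the number $w'$ serve for stage $j+1$. $\Box$

## 4 Some Corollaries

A choice among several procedures needs no external randomization. Let $\Psi^1,\Psi^2,\ldots$ be a finite or countable list, and partition $(0,1]$ into intervals of positive lengths $q_1,q_2,\ldots$. Define a compound procedure $\Phi$ that uses $\Psi^j$ when $n^{-1}\#\{i\le n:X_i\le X_1\}$ lies in the $j$th interval.

This relative rank converges almost surely to $F(X_1)$, which is uniform. So with probability $q_j$ the procedure $\Psi^j$ is used from some time on. If $\Psi^j$ is consistent for $\mathbf X$, then $s(\Phi,\mathbf X)\ge q_j$. If it is strongly consistent, then $P\{\int|\Phi_n-f|\to0\}\ge q_j$.

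**Corollary 1** *If $\pi$ is irreducible of genus $g$, then $\kappa(\mathcal P(\pi))=g$ and $v(\mathcal P(\pi))=1/g$. The supremum defining $v$ is attained, and $\kappa$ is unchanged if strong consistency is required.*

**Corollary 2** *The union of the families $\mathcal P(\pi)$ over all permutations of $d\ge2$ letters has $\kappa=\lfloor d/2\rfloor$ and $v=1/\lfloor d/2\rfloor$. It admits a consistent procedure if and only if $d\le3$.*

**Corollary 3** *The family of all processes has $v=0$, and its $\kappa$ is uncountable.*

**Proofs:** Theorem 1 gives $\kappa\le g$, and compounding its $g$ procedures with equal weights gives convergence with probability at least $1/g$. Theorem 2 gives $v\le1/g$. If $k<g$ procedures sufficed, their compound would have success rate at least $1/k$ on all of $\mathcal P(\pi)$, contrary to Theorem 2.

For Corollary 2, note that the procedures of Theorem 1 do not depend on $\pi$, and that the genus is at most $\lfloor d/2\rfloor$. The permutation that reverses the letters is irreducible and has this genus, by the first paragraph of the proof of Lemma 2 and induction.

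Corollary 3 follows from Theorem 3, since the compound of a sufficient countable list would have positive success rate for every process. $\Box$

**Remark:** Corollary 5 of Adams and Nobel (1998) gives almost sure failure on some member of their family, for procedures whose convergence is unaffected by dropping the first observation. The compound procedure shows that this hypothesis cannot be removed for their family. Theorem 3 shows that it can be removed when all processes are allowed.

The proof of Theorem 2 uses $\Phi$ only through an estimate $\Theta_n$ of $|Q(M(\theta))|$, which is the measure of the support of $X_1$. It therefore also gives the following.

**Corollary 4** *Let $\pi$ be irreducible of genus $g$. Given fewer than $g$ Borel estimators of the Lebesgue measure of the support of $X_1$, there is a process in $\mathcal P(\pi)$ for which none is consistent.*

Finally, we identify the successful procedure in the classical case. An irreducible interval exchange satisfies *Keane's condition* if no positive power maps an interior endpoint of the exchanged intervals to an interior endpoint. Every orbit is then dense (Keane (1975)).

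**Proposition 1** *Let $\mathbf X\in\mathcal P(\pi)$, where $\pi$ is irreducible, has genus $g$, and is reduced as in the proof of Lemma 1. Suppose that $S=S_{\pi,\lambda}$ satisfies Keane's condition and has $e$ ergodic invariant probabilities. Then $r(\mathbf X)=g-e$, so that $\Phi^{g-e}$ is strongly consistent for $\mathbf X$.*

**Proof:** Almost surely the points $U_t=F(X_t)$ form an orbit of $S$, with the same order and the same letters as the $X_t$. For a finite invariant signed measure $\nu$, let $\ell(\nu)$ list the masses of the exchanged intervals. There are no periodic points, so $\nu$ has no atoms. The calculation leading to (2) gives
$$\nu[0,Sx)-\nu[0,x)=(\Omega\ell(\nu))_a$$
on the $a$th interval. Hence $\ell(\nu)\in E$. If $\Omega\ell(\nu)=0$, then $\nu[0,x)$ is continuous and constant on a dense orbit, so $\nu=0$.

Conversely, let $y\in E$. The right limits of $U_t\mapsto\omega(N_t,y)$ define a function $\phi$ of bounded variation on $[0,1)$, with $\phi(Sx)-\phi(x)=(\Omega y)_a$ on the $a$th interval. The jumps of $\phi$ at $x$ and $Sx$ agree unless $x$ is an endpoint. A two-sided orbit contains at most one interior endpoint, and $0$ is the image of an interior endpoint. A nonzero jump would thus be repeated along an infinite half orbit, which is impossible. So $\phi$ is continuous, $\nu=d\phi$ is invariant, and $\Omega y=\Omega\ell(\nu)$.

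It follows that $E$ is spanned by $\ker\Omega$ and the vectors $\ell(\nu)$, and that $\dim\Omega E=e$. Thus $\dim E=e+d-2g$ and $\dim A=d-e$. For any invariant $\nu$, and $y$ and $\phi$ as above,
$$\omega(\ell(\nu),y)=\int(\phi\circ S-\phi)\,d\nu=0 .$$
Therefore $A^\perp=E\subseteq A$, and $2r=\dim A-\dim E=2(g-e)$. $\Box$
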